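# Network Leasing Without a Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected network whose edges can be leased for any of $k$ durations. A lease costs the length of the edge times a price that depends only on the duration. For each of $T$ days we are told in advance which pairs of vertices must be connected. When all pairs share a root, Anthony and Gupta gave an $O(k)$-approximation and asked for an $o(k)$ one. What if there is no root? The known guarantees are then $O(\log n)$ on $n$ vertices, and $2^{O(k)}$. We give a randomized polynomial-time $O(\log^9 k)$-approximation for arbitrary pairs, and hence also an $O((\log\log T)^9)$-approximation. The bound in terms of $k$ also holds for $k$-stage stochastic Steiner Forest, provided that inflation is the same for all edges and the scenario tree is given explicitly.

**Keywords:** Approximation algorithms, leasing, Steiner forest, multistage stochastic optimization, randomized rounding.

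## 1 Introduction

Anthony and Gupta [2] study networks that are leased instead of bought. In their running example, each day's terminals must be connected to a fixed root, and their approximation ratio depends only on the number $k$ of lease lengths. The root makes long leases easy to use: they form a backbone containing the root, and a short lease only has to reach that backbone.

Much traffic, however, runs between pairs of sites. Long leases then form many separate islands, and a day's traffic may cross islands left by every one of the longer lease lengths. *Can pairs be served with a ratio that depends only mildly on $k$, or does such a guarantee need the root?* The problem is the following.

> In **Steiner Forest Leasing** we are given an undirected graph on $n$ vertices with edge lengths $d$, and $k$ lease lengths $\ell$ with prices $c(\ell)>0$. For each day $t\in[T]$ the input lists a set $D_t$ of vertex pairs. Leasing an edge $e$ for $\ell$ consecutive days costs $d(e)c(\ell)$. We seek the cheapest collection of leases such that, on each day $t$, the edges under lease connect every pair in $D_t$.

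This is the offline, uniform model of [2], with edge lengths allowed. Embedding the graph into a random tree [8] gives an $O(\log n)$-approximation, as in [15, 2]. The reduction of [2] to stochastic optimization, followed by the algorithm of Gupta and Kumar [11], gives $2^{O(k)}$. With lease lengths $1,2,4,\dots,T$, the latter bound is polynomial in $T$. We know of no better guarantee.

### 1.1 Our Results and Techniques

Our main result is that the root is not needed, even for a ratio far below $k$. We assume $k\ge2$ and $T\ge4$ throughout.

**Theorem 1 (Steiner Forest Leasing).** *Offline uniform Steiner Forest Leasing has a randomized polynomial-time algorithm that always returns a feasible solution and has expected cost $O(\min\{\log k,\log\log T\}^9)$ times the optimum.*

Steiner Tree Leasing is a special case, so this also gives the $o(k)$-approximation asked for in [2]. We derive Theorem 1 from its stochastic counterpart.

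**Theorem 2 (Stochastic Steiner Forest).** *Consider $k$-stage stochastic Steiner Forest on an explicitly given scenario tree, where the edge costs at each node of the tree are a positive multiple of one length function $d$. This problem has a randomized polynomial-time $O(\log^9k)$-approximation. The number $k$ may be part of the input.*

We have not tried to optimize the exponent. The algorithm has two steps.

*Covering (Section 4).* We first ignore who must be connected to whom. We ask only that each terminal, at each scale up to the distance to its partner, be near a tree whose budget is at least that scale. We choose these trees by rounding a linear program, at a loss of $O(\log^3k)$. The difficulty is to avoid a union bound over the scales, whose number is not bounded in terms of $k$.

*Linking (Section 5).* We then connect any two trees that are close compared with their budgets. A short lease could pass many islands from each longer lease length, and joining it to all of them would be too costly. So each lease window occasionally overspends, building $g$ times more than it needs with probability about $1/g$. Wherever islands are dense, some window has probably merged them already. This step loses $O(\log^6k)$.

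**Related Work.** Meyerson [15] introduced leasing, including online Steiner forest leasing. Nagarajan and Williamson [16] gave a 3-approximation for offline facility leasing. The $O(k)$ bound for trees in [2] comes from the multistage algorithms of [13, 14]. For forests, Gupta and Kumar obtained a constant for two stages [10] and $2^{O(k)}$ for $k$ stages [11]. These multistage algorithms need only samples from the distribution. Ours needs the whole scenario tree, which a leasing instance supplies.

Several of our tools are borrowed. Lemma 2 repackages the prize-collecting clustering of Bateni, Hajiaghayi and Marx [4], which builds on [1, 9]. Building extra connections for later use appears in [5, 12], and geometrically distributed radii are familiar from [3]. We use the ellipsoid method as in Carr et al. [7]. Oversampling a fractional solution and repairing the rare failures by a cruder method was used for inventory problems by Bosman and Olver [6].

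## 2 Models and Notation

We treat each component of the graph separately, contract edges of length zero, and pass to the metric completion $(V,d)$. We write $d(H)$ for the total length of a subgraph $H$, and $d(H,H')$ for the least distance between a vertex of $H$ and a vertex of $H'$. A *dyadic* number is $2^i$ with $i\in\mathbb Z$. Logarithms are binary.

**The Tree Problem.** We are given a rooted tree $\mathfrak T$ with at most $k$ nodes on each root-to-leaf path. Each node $v$ has a weight $w_v>0$, and each leaf has a set of pairs. We write $a\preceq v$ if $a$ is $v$ or an ancestor of $v$, and $a\prec v$ if also $a\ne v$. A solution buys an edge set $Y_v$ at each node, so that $F_v=\bigcup_{a\preceq v}Y_a$ connects the pairs of $v$ whenever $v$ is a leaf. Its cost is $\sum_vw_v\,d(Y_v)$, and $\mathsf{OPT}$ is the minimum cost.

The problem in Theorem 2 has this form, with $w_v$ equal to the probability of reaching $v$ times the cost multiplier at $v$.

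**Definition 1 (Pieces and Tokens).** *A* piece *$Z$ is a tree in $(V,d)$, possibly a single vertex, together with a dyadic* size *$\sigma(Z)\ge d(Z)$. A* token *$(z,\tau)$ is a single-vertex piece at $z$ of size $\tau\in[\delta/24,\Delta]$, where $\delta$ and $\Delta$ are the smallest and largest distances between distinct vertices. The piece $Z$* $\alpha$-covers *$(z,\tau)$ if*
$$\sigma(Z)\ge\tau\qquad\text{and}\qquad d(z,Z)\le\alpha\tau .$$

There are polynomially many tokens. Families of pieces may contain repetitions, and $\sigma(\mathcal P)$ denotes the total size of a family $\mathcal P$. A family $\alpha$-covers a token if one of its pieces does. A leaf *demands* the token $(s,\tau)$ if it has a pair $\{s,s'\}$ with $\tau\le d(s,s')$.

**Definition 2 (Sparse Sets).** *A set of tokens is* $\alpha$-sparse *if, for every piece $Z$, its tokens that are $\alpha$-covered by $Z$ have total size at most $81\,\sigma(Z)$.*

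## 3 Observations and Reductions

**From Leases to Trees.** The following is essentially the reduction of [2].

**Lemma 1.** *Steiner Forest Leasing reduces, at a loss of a factor 3, to tree problems with at most $\min\{k,\log T+2\}$ nodes on each root-to-leaf path.*

*Proof.* Cap the lease lengths at $2^{\lceil\log T\rceil}$ and round them down to powers of two, keeping the cheapest price for each resulting length. The aligned windows of these lengths form a forest under inclusion. Weight each window by its price, and give each shortest window the pairs of all its days. Solutions on these trees yield a leasing solution of no greater cost. Conversely, the days of $[T]$ served by any lease lie in at most three windows of its rounded length. ∎

**Clustering.** The next lemma merges pieces that lie densely along a connected subgraph, without knowing that subgraph. It is proved in Appendix A.

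**Lemma 2 (Clustering).** *Given a family $\mathcal P$ of pieces and an integer $g\ge1$, one can compute in deterministic polynomial time a family $\mathcal P[g]$, and make each piece of $\mathcal P$ a* member *of exactly one piece of $\mathcal P[g]$, so that:*

*(i) Each $K\in\mathcal P[g]$ contains all vertices of its members. If these members have total size $m$, then $3gm\le\sigma(K)<6gm$.*

*(ii) If a connected subgraph $H$ contains all vertices of the pieces in $\mathcal S\subseteq\mathcal P$, then some piece of $\mathcal P[g]$ has members from $\mathcal S$ of total size at least $\sigma(\mathcal S)-d(H)/g$, whenever this quantity is positive.*

**Pieces Along a Tree.** Fix a piece $Z$ and an Euler tour of its doubled tree. The *position* of a vertex is the distance travelled before its first visit, so positions lie in $[0,2\sigma(Z))$. For a piece $K$ with $\sigma(K)\le2\sigma(Z)$, fix a vertex of $Z$ closest to $K$. Let $I_Z(K)$ be the dyadic interval $[j\sigma(K),(j+1)\sigma(K))$, $j\in\mathbb Z$, that contains the position of this vertex.

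Suppose that every $K\in\mathcal S$ satisfies $d(Z,K)\le r\sigma(K)$ and $I_Z(K)\subseteq I$, for some interval $I$. Take the part of the tour within $I$, the trees of $\mathcal S$, and one edge from each such tree to the tour. This gives a connected subgraph $H$ that contains all vertices of the pieces in $\mathcal S$, with
$$d(H)\le|I|+(r+1)\,\sigma(\mathcal S).\tag{1}$$

We also need an elementary packing estimate.

**Lemma 3.** *Let $I_1,I_2,\dots$ be dyadic subintervals of $[0,L)$ in order of nondecreasing length, with repetitions allowed. Put $\rho_j=\sum_{i<j:\,I_i\subseteq I_j}|I_i|/|I_j|$. Then for every $A>0$,*
$$\sum_j|I_j|\,e^{-\rho_j/A}\le(A+1)L.$$

*Proof.* Let $n_j(p)$ count the indices $i<j$ with $p\in I_i$. An earlier interval that meets $I_j$ lies inside it, so $\rho_j$ is the average of $n_j$ over $I_j$. By convexity, the $j$th term is at most $\int_{I_j}e^{-n_j(p)/A}\,dp$. For fixed $p$, the intervals containing $p$ have $n_j(p)=0,1,2,\dots$ in turn. Hence the sum is at most $L/(1-e^{-1/A})\le(A+1)L$. ∎

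**Selecting Tokens.** Every set of tokens has a sparse subset that can pay for covering the whole set.

**Lemma 4 (Selection).** *Given a token set $\mathcal A$ and an integer $\alpha\ge1$, one can compute in polynomial time an $\alpha$-sparse set $\mathcal S\subseteq\mathcal A$ such that each $\theta=(z,\tau)\in\mathcal A$ has a set of* witnesses *$\mathcal W(\theta)\subseteq\mathcal S$ with these properties:*

*(i) Each witness has size at most $\tau$ and lies within $3\alpha\tau$ of $z$.*

*(ii) For every token set $\mathcal F\supseteq\mathcal W(\theta)$, the family $\mathcal F[48\alpha]$ $3\alpha$-covers $\theta$.*

*Proof.* Process the tokens by nondecreasing size. At $\theta=(z,\tau)$, let $\mathcal L$ consist of the tokens already selected that lie within $3\alpha\tau$ of $z$. If some piece of $\mathcal L[4\alpha]$ has members of total size $m\ge\tau$, reject $\theta$ and make these members its witnesses. Otherwise select $\theta$ and make it its own only witness.

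Property (i) is immediate, as is (ii) for selected tokens. The witnesses of a rejected token lie on a tree of length less than $24\alpha m$. By Lemma 2, one piece of $\mathcal F[48\alpha]$ has witnesses of total size at least $m/2$ among its members. This piece has size at least $\tau$, which proves (ii).

For sparsity, fix a piece $Z$. List the selected tokens that it $\alpha$-covers, in order of selection. For such a token $\theta=(z,\tau)$, let $\mu$ be the total size of the earlier listed tokens whose intervals lie in $I_Z(\theta)$. They are within $(2\alpha+1)\tau$ of $z$, so they belonged to $\mathcal L$. By (1) and Lemma 2(ii), and because $\theta$ was selected,
$$\tau>\mu-\frac{\tau+2\alpha\mu}{4\alpha}\ge\frac{\mu-\tau}2 .$$
Thus $\mu<3\tau$. Lemma 3 with $A=1$ bounds the total size of the list by $4e^3\sigma(Z)<81\sigma(Z)$. ∎

## 4 Algorithms for Covering the Demands

**Theorem 3 (Covering).** *For the tree problem, a randomized polynomial-time algorithm finds families $\mathcal P_v$ such that every token demanded by a leaf $v$ is 12-covered by $\bigcup_{a\preceq v}\mathcal P_a$, and*
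$$\mathbf E\Big[\sum_vw_v\,\sigma(\mathcal P_v)\Big]=O(\log^3k)\cdot\mathsf{OPT}.$$

### 4.1 A Linear Program

We use variables $f_v(\theta)\in[0,1]$ and $C_v\ge0$, and minimize $\sum_vw_vC_v$ subject to
$$\sum_{a\preceq v}f_a(\theta)\ge1\qquad\text{for each leaf $v$ and each token $\theta$ it demands,}\tag{2}$$
$$\sum_{\theta\in\mathcal S}\sigma(\theta)f_v(\theta)\le C_v\qquad\text{for each node $v$ and each 1-sparse set $\mathcal S$.}\tag{3}$$

**Lemma 5.** *This program has value $O(\log k)\cdot\mathsf{OPT}$.*

*Proof.* Take an optimal solution $(Y_v)$. Let $\mathcal Y_v$ contain each edge $e\in Y_v$ as a piece with size in $[d(e),2d(e))$. With $g$ ranging over the powers of two in $[1,16k]$, put
$$f_v(\theta)=\min\Big\{1,\ \sum_{g:\ \mathcal Y_v[g]\text{ 1-covers }\theta}\frac{16}g\Big\}.$$
The left side of (3) is at most $\sum_g(16/g)\cdot81\cdot\sigma(\mathcal Y_v[g])=O(\log k)\,d(Y_v)$. We take this bound as $C_v$.

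To check (2), let the leaf $v$ demand $\theta=(s,\tau)$. Take a simple path in $F_v$ from $s$ to a partner at distance at least $\tau$, and let $H$ be its shortest prefix of length at least $\tau$. Each edge of $H$ has an endpoint within $\tau$ of $s$. Assign each edge to one node $a\preceq v$ that bought it. If an edge assigned to $a$ has length at least $\tau$, then $\mathcal Y_a[1]$ 1-covers $\theta$, and $f_a(\theta)=1$.

Otherwise $d(H)<2\tau$. Let $m_a<4\tau$ be the total size of the edges assigned to $a$, so that $\sum_am_a\ge\tau$. If $m_a\ge\tau/(2k)$, take the power of two $g\in[4\tau/m_a,\,8\tau/m_a)$. By Lemma 2, some piece of $\mathcal Y_a[g]$ has members on $H$ of total size at least $m_a/2$. This piece has size at least $\tau$, so it 1-covers $\theta$. Hence $f_a(\theta)\ge\min\{1,2m_a/\tau\}$. The values $m_a$ of these nodes sum to at least $\tau/2$, which gives (2). ∎

For the rest of this section, $g$ ranges over the powers of two in $[1,4k)$. Given $(f,C)$, define
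$$\mathcal A_{v,g}=\{\theta:f_v(\theta)\ge1/g\},$$
and let $\mathcal S_{v,g}$ be its selection from Lemma 4 with $\alpha=1$.

We will need (3) only for the sets $\mathcal S_{v,g}$. Add the constraint $\sum_vw_vC_v\le B$ and run the ellipsoid method. At each query point, test all constraints other than (3), and then test (3) on the sets $\mathcal S_{v,g}$ computed from that point. Return a violated constraint if one is found, and otherwise accept the point. If $B$ is at least the value of the program, the method cannot certify infeasibility, so it accepts a point in polynomial time. Searching over $B$, we obtain an accepted point with
$$\sum_vw_vC_v=O(\log k)\cdot\mathsf{OPT}.\tag{4}$$

At this point $\sigma(\mathcal S_{v,g})\le gC_v$. Define
$$\mathcal P_{v,g}=\mathcal S_{v,g}[48],\qquad\mathcal Q_{v,g}=\mathcal P_{v,g}[14].$$
Both families 3-cover every token of $\mathcal A_{v,g}$, and both have total size $O(gC_v)$. We regard pieces of different families as distinct.

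### 4.2 Rounding

**Sampling.** Let $\xi=\lceil12\ln k\rceil$. Each node $v$ *takes* each family $\mathcal Q_{v,g}$ independently with probability $\min\{1,\xi/g\}$. The expected total size taken at $v$ is $O(\log^2k)\,C_v$.

Call a node $a$ *relevant* to $\theta$ if $f_a(\theta)\ge1/(2k)$. In that case let $g(a,\theta)$ be the least power of two that is at least $1/f_a(\theta)$. Fix a piece $P(a,\theta)\in\mathcal P_{a,g(a,\theta)}$ that 3-covers $\theta$, and let $Q(a,\theta)\in\mathcal Q_{a,g(a,\theta)}$ be the piece of which it is a member. This piece also 3-covers $\theta$.

A node $v$ is *responsible* for $\theta$ if it is relevant to $\theta$ and the values $f_a(\theta)$ of the relevant nodes $a\preceq v$ sum to at least $1/2$. By (2), if a leaf demands $\theta$, then the deepest relevant node on its path is responsible for $\theta$.

A token for which $v$ is responsible *fails at $v$* if no relevant $a\preceq v$ takes $\mathcal Q_{a,g(a,\theta)}$. Since $g(a,\theta)<2/f_a(\theta)$,
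$$\Pr[\theta\text{ fails at }v]\le e^{-\xi/4}\le k^{-3}.\tag{5}$$

**Repair.** Fix $v$. Give each token $\theta$ for which $v$ is responsible the *type* $(Z,K)$, where $Z=Q(v,\theta)$ and $K$ is a smallest piece among the $Q(a,\theta)$ with $a\preceq v$ relevant. Thus $\sigma(\theta)\le\sigma(K)\le\sigma(Z)$.

Apply Lemma 4 with $\alpha=3$ to the tokens of each type separately, and let $\mathcal R_v$ be the union of the selections. This set does not depend on the sampling. Let $\mathcal F_v$ consist of the tokens of $\mathcal R_v$ that fail at $v$. The output family $\mathcal P_v$ consists of the families taken at $v$, together with $\mathcal F_v[144]$.

The next lemma replaces a union bound over the scales.

**Lemma 6.** $\sigma(\mathcal R_v)=O(k^2\log k)\,C_v$.

*Proof.* Fix $Z$ and a family $\mathcal Q_{a,g}$. Consider all types $(Z,K)$ with $K\in\mathcal Q_{a,g}$, and let $\mathcal M\subseteq\mathcal P_{a,g}$ be the set of pieces $P(a,\theta)$ over the tokens of these types.

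Both $Z$ and $P=P(a,\theta)$ 3-cover $\theta$, so $d(Z,P)\le6\sigma(P)$. Also $\sigma(P)\le\sigma(Z)$. By (1), all of $\mathcal M$ lies on a connected subgraph of length at most $2\sigma(Z)+7\sigma(\mathcal M)$.

Any piece of $\mathcal Q_{a,g}$ with a member in $\mathcal M$ has size at most $\sigma(Z)$. By Lemma 2(i), its members have total size at most $\sigma(Z)/42$. Lemma 2(ii) therefore gives
$$\frac{\sigma(\mathcal M)}2-\frac{\sigma(Z)}7\le\frac{\sigma(Z)}{42},$$
and so $\sigma(\mathcal M)\le\sigma(Z)$.

The selection for type $(Z,K)$ is 3-sparse, and it is 3-covered by the members of $K$ in $\mathcal M$. Different pieces $K$ have disjoint sets of members. Hence the selections for all these types have total size at most $81\sigma(\mathcal M)\le81\sigma(Z)$.

There are $O(k\log k)$ families $\mathcal Q_{a,g}$ with $a\preceq v$, and the possible pieces $Z$ have total size $\sum_g\sigma(\mathcal Q_{v,g})=O(kC_v)$. Summing proves the lemma. ∎

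*Proof of Theorem 3.* By (5) and Lemma 6, $\mathbf E[\sigma(\mathcal F_v[144])]=O(C_v)$. Adding the sampled families and using (4) gives the cost bound.

Now let $v$ be responsible for $\theta=(z,\tau)$, of type $(Z,K)$. If all witnesses of $\theta$ fail at $v$, then $\mathcal F_v[144]$ 9-covers $\theta$ by Lemma 4. Otherwise some witness $\theta'$ does not fail, so some piece $Q(a,\theta')$ with $a\preceq v$ was taken. The token $\theta'$ also has type $(Z,K)$, so this piece has size at least $\sigma(K)\ge\tau$. Its distance from $z$ is at most $9\tau+3\sigma(\theta')\le12\tau$. In either case $\theta$ is 12-covered at $v$ or above. ∎

## 5 From Covers to Forests

Call two pieces *close* if $d(Z,K)\le\min\{\sigma(Z),\sigma(K)\}$.

**Theorem 4 (Linking).** *Given a family $\mathcal P_v$ at each node of $\mathfrak T$, a randomized polynomial-time algorithm finds edge sets $Y_v$ with*
$$\mathbf E[d(Y_v)]=O(\log^6k)\,\sigma(\mathcal P_v)\qquad\text{for every }v.$$
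*For every $v$, the set $F_v$ connects the vertices of each piece of $\bigcup_{a\preceq v}\mathcal P_a$, and it connects any two of these pieces that are close.*

The bound holds for each node separately. This matters because a node may have very many descendants, so their costs cannot be charged to its pieces.

### 5.1 The Linking Algorithm

Let $R$ be the least power of two that is at least $2+\log k$, and let $M=32R$. There is one *switch* $(v,g,r)$ for each node $v$, power of two $g\in[1,24Mk^2]$, and integer $r\in[1,R]$. Each switch is *on* independently, with probability $2^{1-r}/g$.

The family $\mathcal P_v[g]$ and its pieces are *present* if some switch $(v,g,r)$ is on. This has probability at most $2/g$. The family $\mathcal P_v[1]$ is always present.

Process the nodes from the root down, breaking all ties deterministically. Write $F_v^-=\bigcup_{a\prec v}Y_a$. Node $v$ buys the following edges.

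1. For each present family $\mathcal P_v[g]$, it buys the trees of $(\mathcal P_v[g])[4R]$. We call these pieces the *connectors* of the family.
2. It takes a spanning forest of the closeness graph on its own present pieces, and buys a shortest edge between each adjacent pair.
3. For each of its present pieces $K$, it looks for a present piece $K'$ of some node $a\preceq v$ with
$$\sigma(K')\ge M\sigma(K)\qquad\text{and}\qquad d(K,K')\le4R\,\sigma(K).\tag{6}$$
If there are any, it buys a shortest edge from $K$ to one of them.
4. For each switch $(v,g,r)$ that is on and each $Z\in\mathcal P_v[g]$, it buys a shortest edge from $Z$ to every component of $(V,F_v^-)$ that contains a *target*. A target is a present piece $K$ of a node $a\prec v$ with $d(Z,K)\le\min\{\sigma(Z),\,r\sigma(K)\}$.

Step 1 connects the vertices of each present piece. Steps 2 and 4 give the invariant
$$F_v\text{ connects any two close present pieces of nodes }a,b\preceq v.\tag{7}$$
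Each piece of $\mathcal P_a$ is a member of a larger piece of $\mathcal P_a[1]$ that contains its vertices. The connectivity claims of Theorem 4 follow.

Steps 1–3 cost $O(R)$ times the total size present at $v$. For Step 2, root the forest and charge each edge to its child piece. There are $O(R)$ values of $g$, and $\sigma(\mathcal P_v[g])\le6g\,\sigma(\mathcal P_v)$. So these steps have expected cost $O(R^2)\,\sigma(\mathcal P_v)$.

### 5.2 The Cost of Joining the Islands

**Lemma 7.** *Fix a node $v$, a piece $Z$ of size $\Lambda$, and $r\in[1,R]$. Over the switches of the nodes $a\prec v$, the expected cost of performing Step 4 for $Z$ and $r$ is $O(2^rR^3\log R)\,\Lambda$.*

*Proof.* Except where members or connectors are mentioned, all pieces other than $Z$ come from the families $\mathcal P_a[g]$ with $a\prec v$. Order them by size, breaking ties in a fixed way. We call such a piece $K$

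- *near* if $\sigma(K)\le2\Lambda$ and $d(Z,K)\le r\sigma(K)$;
- *huge* if $d(Z,K)\le D\le\sigma(K)/4$ for some dyadic $D\in[\Lambda,M\Lambda]$;
- a *leader* if it is the largest near member of its connector;
- *absorbed* if it is present and $F_v^-$ connects it to a present piece $K'$ satisfying (6).

Only the last property depends on the switches. Every target is near or huge.

*Reduction to leaders.* Two present huge pieces with the same $D$ are within $2D+\Lambda\le3D$ of each other. They are therefore close, and connected by (7). So only $O(\log R)$ components contain a present huge piece, and Step 4 pays at most $\Lambda$ for each.

Consider any other component that contains a target, and let $K$ be its largest present near piece. Step 4 pays at most $R\sigma(K)$ for this component. By Step 1, $K$ is a leader.

We claim that $K$ is not absorbed. Otherwise the component contains a present $K'$ satisfying (6), and
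$$d(Z,K')\le(r+1+4R)\,\sigma(K)\le M\sigma(K)/4\le\sigma(K')/4 .$$
If $\sigma(K')\le2\Lambda$, then $K'$ is a larger near piece. If not, then $K'$ is huge, with $D=\max\{\Lambda,M\sigma(K)/4\}$. Both cases are contradictions.

Let $U_g$ be the total size of the present, unabsorbed leaders in the families $\mathcal P_a[g]$, $a\prec v$. We have shown that the cost is at most
$$O(\Lambda\log R)+R\sum_gU_g.\tag{8}$$

*One family.* Let $I\subseteq[0,2\Lambda)$ be a dyadic interval, and let $\mu$ be the total size of the leaders $K$ of one family with $I_Z(K)\subseteq I$. Each connector has at most one such leader as a member, and its size is at most $|I|$. By (1) and Lemma 2(ii), $\mu-(|I|+2R\mu)/(4R)\le|I|$. Hence
$$\mu\le3|I|.\tag{9}$$

Taking $I=[0,2\Lambda)$ gives $\mathbf E[U_g]\le12k\Lambda/g$. So the values $g>k$ contribute $O(\Lambda)$ to $\sum_g\mathbf E[U_g]$. The whole sum is $O(k\Lambda)$, which proves the lemma when $r\ge R-1$, since then $2^r\ge k$. From now on, fix $g\le k$ and assume $r\le R-2$.

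*Many families.* Split the leaders of the families $\mathcal P_a[g]$, $a\prec v$, into $\log(2R)$ classes, according to $\log\sigma(K)$ modulo $\log(2R)$. Unequal sizes in a class differ by a factor of at least $2R$. List each class by nondecreasing size. Among equal sizes, put pieces of shallower nodes first.

Fix a leader $K\in\mathcal P_a[g]$ of size $\sigma$. Its *predecessors* are the earlier pieces of its list whose intervals lie in $I_Z(K)$. For $b\prec v$, let $\mu_b$ be the total size of the predecessors in $\mathcal P_b[g]$, and put $\rho(K)=\sum_b\mu_b/\sigma$. By (9), $\mu_b\le3\sigma$.

Suppose that $\mu_b\ge\sigma/k$. Let $g_b$ be the least power of two that is at least $12gM\sigma/\mu_b$. Then $g<g_b\le24Mk^2$.

**Claim.** *If $K$ is present and the switch $(b,g_b,r+2)$ is on, then $K$ is absorbed.*

By (1), the predecessors from $b$ lie on a connected subgraph of length at most $\sigma+R\mu_b\le M\sigma$. This subgraph contains the vertices of their members in $\mathcal P_b$, which have total size more than $\mu_b/(6g)$. By Lemma 2(ii), some $K'\in\mathcal P_b[g_b]$ has members among these of total size at least
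$$\frac{\mu_b}{6g}-\frac{M\sigma}{g_b}\ge\frac{\mu_b}{12g}.$$
Thus $\sigma(K')\ge3g_b\mu_b/(12g)\ge M\sigma$. Moreover, $K'$ contains a vertex of some predecessor $K''\in\mathcal P_b[g]$, so
$$d(K,K')\le r\sigma+\sigma+(r+1)\,\sigma(K'')\le4R\sigma .$$
Hence $K'$ is present and satisfies (6). There are two cases.

- If $b\preceq a$, then Step 3 at $a$ connects $K$ to a piece satisfying (6).
- If $a\prec b$, then the order of the list forces $\sigma(K'')\le\sigma/(2R)$. It follows that $d(K,K')\le(r+2)\sigma\le\sigma(K')$. So $K$ is a target for $K'$ under the switch $(b,g_b,r+2)$, and Step 4 at $b$ connects them.

This proves the claim.

Put $A=48\cdot2^rgM$. The switch in the claim is on with probability $2^{-r-1}/g_b\ge\mu_b/(A\sigma)$. These switches are distinct for distinct $b$. Since $g_b\ne g$, they are also independent of the presence of $K$. The nodes with $\mu_b<\sigma/k$ contribute at most 1 to $\rho(K)$. Therefore
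$$\Pr[K\text{ is present and not absorbed}]\le\frac2g\,e^{-(\rho(K)-1)/A}\le\frac6g\,e^{-\rho(K)/A}.$$

By Lemma 3, each class contributes at most $(6/g)(A+1)\cdot2\Lambda=O(2^rR)\,\Lambda$ to $\mathbf E[U_g]$. There are $\log(2R)$ classes and at most $R$ values $g\le k$. Substituting in (8) completes the proof. ∎

*Proof of Theorem 4.* It remains to bound the cost of Step 4. The switches of $v$ are independent of those of its ancestors. By Lemma 7, the expected cost is at most
$$\sum_{g,r}\frac{2^{1-r}}g\cdot O(2^rR^3\log R)\cdot6g\,\sigma(\mathcal P_v)=O(R^5\log R)\,\sigma(\mathcal P_v),$$
and $R=O(\log k)$. ∎

### 5.3 Combining the Two Steps

*Proof of Theorems 1 and 2.* Compute the families of Theorem 3, multiply all sizes by 64, and apply Theorem 4 with fresh randomness. The expected cost is $O(\log^9k)\cdot\mathsf{OPT}$.

Let $\{s,s'\}$ be a pair of the leaf $v$. For each token $(s,\tau)$ with $\tau\le d(s,s')$, some node $a\preceq v$ has a piece $Z_\tau$ of size at least $64\tau$ within $12\tau$ of $s$. For the smallest token size we have $12\tau<\delta$, so this piece contains $s$. The pieces $Z_\tau$ and $Z_{2\tau}$ are within $36\tau$ of each other, so they are close. Hence $F_v$ connects $s$ to every $Z_\tau$.

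The same holds for $s'$ and its pieces $Z'_\tau$. For the largest dyadic $\tau\le d(s,s')$ we have $d(Z_\tau,Z'_\tau)\le26\tau$, so these two pieces are close as well. Thus $F_v$ connects $s$ to $s'$. This proves Theorem 2, and Lemma 1 gives Theorem 1. ∎

## 6 Conclusions

With uniform prices and demands known in advance, leases connecting arbitrary pairs can be chosen within a factor polylogarithmic in the number of lease lengths. We do not know whether a constant factor is possible for forests. Our covering step reads the whole scenario tree, so the same guarantee from sample access alone also remains open. Finally, we have treated only connectivity, and not the bandwidth versions of leasing considered in [2].

## A Prize-Collecting Clustering

We prove Lemma 2. The procedure and its analysis follow [4, Section 3]. We include them because we need a length bound for each component separately.

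**The Procedure.** Choose one vertex of each $Z\in\mathcal P$ and give it a budget $g\sigma(Z)$. Budgets placed at the same vertex add up. Start with singleton clusters and variables $y_S=0$.

Every current cluster $S$ that has a vertex with unspent budget raises $y_S$ at unit rate, and charges the increase to such a vertex. When an edge $e$ between two current clusters satisfies $\sum_{S:\,e\text{ leaves }S}y_S=d(e)$, add $e$ to a forest and unite the two clusters. Stop when all budgets are spent. There are $O(|V|)$ events, the clusters form a laminar family, and $\sum_{S:\,e\text{ leaves }S}y_S\le d(e)$ for every edge $e$.

Call a cluster *dead* if at some moment it was current and had no unspent budget. A vertex of a dead cluster is charged only for subsets of that cluster. Now prune the forest: while exactly one forest edge leaves some dead cluster, delete that edge.

Any two components of the pruned forest are *separated*: some dead cluster contains one and is disjoint from the other. To see this, pick a vertex in each. If the two vertices lie in different final clusters, use one of those clusters. Otherwise use the cluster that caused the first deletion on the forest path between them. In both cases the cluster contains exactly one of the two vertices, and no remaining edge leaves it.

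**Length.** Fix a component $C$. At any moment of the growth, the edges of $C$ form a tree on the current clusters that meet $C$. Suppose this tree has at least two nodes, and that some leaf $S$ is not growing. Then $S$ is dead. Its edge was not pruned, so an edge of another component $C'$ also leaves $S$. A dead cluster separating $C$ and $C'$ meets $S$ without containing it, and so lies inside $S$. But it contains a component that leaves $S$, a contradiction.

Hence all leaves are growing, and the growing nodes have average degree at most 2. Integrating over time,
$$d(C)\le2\sum_{S:\ \text{an edge of }C\text{ leaves }S}y_S .$$

Each of these $y_S$ is charged only to vertices of $C$. Indeed, suppose it is charged to $u\notin C$, and let the dead cluster $S'$ separate $C$ from the component of $u$. If $u\in S'$, then $S\subseteq S'$, so $S$ misses $C$. If $C\subseteq S'$, then laminarity gives $S'\subseteq S$. Either way, no edge of $C$ leaves $S$. So $d(C)$ is at most twice the budget in $C$.

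For each component $C$ with positive budget, create a piece whose members are the pieces of $\mathcal P$ with chosen vertex in $C$. Its tree is a spanning tree of the union of $C$ and the members' trees. If the members have total size $m$, this tree has length at most $2gm+m\le3gm$. Give it the dyadic size in $[3gm,6gm)$. This proves (i).

**Merging.** Let $H$ be connected. Call a vertex of $H$ *exhausted* if an edge of $H$ leaves every cluster for which that vertex was charged. The exhausted vertices have total budget at most $d(H)$.

Every other vertex of $H$ was charged for a cluster containing all of $H$. So every dead cluster containing such a vertex contains all of $H$, and no two such vertices can be separated. They therefore lie in one component. The pieces of $\mathcal S$ whose chosen vertex is exhausted have total size at most $d(H)/g$, and all the other pieces of $\mathcal S$ are members of a single piece. This proves (ii). ∎
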